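# Note on the slowing down of the modified relaxation CQ algorithm at the sparse recovery threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the modified relaxation CQ algorithm with Armijo-line search for recovering a $K$-sparse signal in $\mathbb R^n$, of known $\ell_1$ norm, from $m$ noiseless Gaussian measurements. The ratio $m/n$ is bounded away from 1, and subgradients have entries $\pm1$. Let $\delta$ be the Donoho–Tanner threshold and suppose that $\sqrt\delta\ll m-\delta\ll\delta$. We prove that, with high probability, each correct digit asymptotically costs of order $(n/K)\,m^2/(m-\delta)^2$ iterations. The upper bound holds for all starting points, and the lower bound for an explicit open set of them. Both extend to every relaxed CQ method satisfying the usual sufficient decrease inequality with a fixed constant, so the line search gains at most a constant factor over a fixed stepsize. When $|m-\delta|=O(\sqrt\delta)$ and $\delta$ is large, the number of iterations from an explicit starting point has infinite expectation, even conditionally on unique recovery.

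**Keywords** Split feasibility problem · Armijo-line search · Lower bound · Phase transition

## 1 Introduction

The Split Feasibility Problem (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets and $A$ is linear. This note treats its sparse recovery instance:

$$\text{find } x\in\mathbb R^n \text{ with } \|x\|_1\le t \text{ and } Ax=b. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ has independent standard normal entries, $x^*$ is a fixed vector with $K$ nonzero entries, $b=Ax^*$ and $t=\|x^*\|_1$.

Byrne's CQ algorithm [2] solves the SFP by projected gradient steps. Yang [3] replaced the sets by half-spaces, Qu and Xiu [4] added an extragradient step with an Armijo-line search, and López et al. [5] proposed a self-adaptive stepsize. Gibali, Liu and Tang [6] proved weak convergence of the Qu–Xiu method in Hilbert spaces and compared it with Yang's method on Gaussian sparse recovery problems. In their tables the line search saves between 10 and 40 percent of the iterations. The same tables contain a much larger effect: for $m=120$ and $n=512$, raising $K$ from 10 to 30 makes both methods about a hundred times slower.

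The last instance lies at the Donoho–Tanner threshold $\delta=\delta(K,n)$, the number of measurements at which $x^*$ becomes the only solution of (1.1) [7, 8]. Upper bounds that deteriorate near this threshold are well known. Linear convergence under an error bound goes back to Polyak [9]; for CQ methods see Cegielski et al. [10]. Roulet et al. [11] and Ding and Wang [12] bound the cost of restarted methods by condition numbers of the recovery problem.

The closest work is that of Oymak et al. [13] on the CQ algorithm with exact projections and a fixed stepsize $\alpha$. With $m_0\approx\delta$ and a suitable $\alpha$ of order $1/n$, they obtain the contraction factor $1-0.3(\sqrt m-\sqrt{m_0})^2/(m+n)$. Their lower bound on this factor is essentially $1-\alpha(\sqrt m+\sqrt{m_0})^2$, which shows no slowing down at the threshold. Nor does a large condition number by itself force a slow asymptotic rate. For example, subgradient projections for $\|x\|_\infty\le0$ with coordinate subgradients terminate in $n$ steps.

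We prove a lower bound that diverges at the threshold, together with a matching upper bound. We know of no earlier lower bound of this kind for a CQ method. Put

$$\Lambda=\frac nK\Big(\frac m{m-\delta}\Big)^2. \tag{1.2}$$

Our results concern the methods of [3–6], with $\pm1$ subgradients, parameters as in Lemma 3.1, and $m/n$ bounded away from 1.

* If $\sqrt\delta\ll m-\delta\ll\delta$, then with high probability a digit asymptotically costs of order $\Lambda$ iterations, for an explicit open set of starting points (Theorem 3.1). This also holds for $x^0=0$ when $K/n$ is small and the nonzero entries of $x^*$ have equal modulus. It holds for most starting points near $x^*$ when $K$ is proportional to $n$ and $m\le n/4$.
* If $|m-\delta|=O(\sqrt\delta)$ and $\delta$ is large, the iteration count from an explicit starting point is so heavy-tailed that even its square root has infinite mean (Theorem 3.2). Infinite means are known for conic condition numbers, see [14]; our statement concerns the running time itself.

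The proof rests on a rigidity property. Near the threshold, all error vectors with a small residual point in almost the same direction, and a cone around this direction traps the iterates. We use the Gaussian width computation of [15, 16], and the idea of locating minimizers by applying Gordon's inequality to a subset, as in [17]. Comparing a linear functional of the iterate with its norm goes back to the analysis of the perceptron [18].

Section 2 contains the probabilistic estimates, and Sect. 3 proves the bounds. Section 4 treats the stopping rule of [6] and compares (1.2) with the tables there.

## 2 Preliminaries

We fix $\theta\in(0,1)$ and $\kappa\in(0,1]$ and always assume $1\le K\le m\le\theta n$. The letter $c$ denotes a positive constant whose value may change between statements. Unless stated otherwise, $c$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\theta$ and $\kappa$. We write $\|\cdot\|$ for the Euclidean and operator norms, $P$ for the orthogonal projection onto $\ker A$, and $P^\perp=I-P$. The vector $g\in\mathbb R^n$ and the scalar $Z$ are standard normal.

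Let $S$ be the support of $x^*$, and let $h_S$ be the vector $h$ with its entries outside $S$ set to zero. Put $s=\operatorname{sign}(x^*)$, $u=-s/\sqrt K$ and $x_{\min}=\min_{i\in S}|x_i^*|$. Define

$$f(h)=\langle s,h\rangle+\|h_{S^c}\|_1,\qquad R(h)=\max\{f(h),\|Ah\|\},$$

$$\sigma=\min\{f(h): Ah=0,\ \|h\|=1\}, \tag{2.1}$$

and let $v$ be a minimizer in (2.1). Both $f$ and $R$ are sublinear, and $f$ is $\sqrt n$-Lipschitz. Moreover $f(h)\le\|x^*+h\|_1-t$, with equality for small $h$. Hence $x^*$ is the only solution of (1.1) if and only if $\sigma>0$.

The threshold $\delta$ is given by the usual formula [8, 15], in which $\tau>0$ solves the first equation:

$$K\tau=(n-K)\,\mathbb E(|Z|-\tau)_+,\qquad \delta=K(1+\tau^2)+(n-K)\,\mathbb E(|Z|-\tau)_+^2. \tag{2.2}$$

The ratio $\mathbb E(|Z|-\tau)_+^2/\mathbb E(|Z|-\tau)_+$ is the mean of the density proportional to $y\exp(-\tau y-y^2/2)$ on $(0,\infty)$. It decreases in $\tau$, so it is at most $\sqrt{\pi/2}<2$. Consequently

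$$(n-K)\,\mathbb E(|Z|-\tau)_+^2\le2K\tau,\qquad K(1+\tau^2)\le\delta\le K(1+\tau)^2. \tag{2.3}$$

From $\mathbb E(|Z|-\tau)_+\ge1/2-\tau$ we get $\tau\ge(1-\theta)/2$. Therefore

$$1>\beta:=\tau\sqrt{K/\delta}\ \ge\ \frac{\tau}{1+\tau}\ \ge\ \beta_0:=\frac{1-\theta}3. \tag{2.4}$$

As $K/n\to0$ we have $\tau\to\infty$, and so $\beta\to1$.

Define $\hat g_i=g_i-\tau s_i$ for $i\in S$ and $\hat g_i=\operatorname{sign}(g_i)(|g_i|-\tau)_+$ for $i\notin S$. Then, for all $h$,

$$\langle g,h\rangle\le\langle\hat g,h\rangle+\tau f(h),\qquad \mathbb E\|\hat g\|^2=\delta,\qquad \langle u,\hat g\rangle=\langle u,g\rangle+\beta\sqrt\delta. \tag{2.5}$$

We need four published estimates.

**Lemma 2.1** *Let $y\ge0$.*

(i) ([19], see also [16]) *Let $\Gamma$ be a nonempty closed subset of the unit sphere and $w(\Gamma)=\mathbb E\max_{h\in\Gamma}\langle g,h\rangle$. With probability at least $1-\exp(-y^2/2)$, we have $\min_{h\in\Gamma}\|Ah\|\ge\sqrt m-1-w(\Gamma)-y$.*

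(ii) ([20]) *With probability at least $1-2\exp(-y^2/2)$, all $m$ singular values of $A$ are within $\sqrt m+y$ of $\sqrt n$.*

(iii) ([21]) *For a fixed $\xi$ with $\|\xi\|^2=n$ and $0<a<1$, we have $\mathbb P(\|P\xi\|^2\le a(n-m))\le(3a)^{(n-m)/2}$.*

(iv) ([8]) *If $D$ is a closed convex cone and $d=\mathbb E\|P_Dg\|^2>m$, then $\mathbb P(D\cap\ker A=\{0\})\le4\exp(-(d-m)^2/(16d))$.*

Choose $a_0$ with $(3a_0)^{(1-\theta)/2}=1/4$, and put $\nu=\min\{(1-\sqrt\theta)/4,\ \sqrt{a_0(1-\theta)}/2\}$.

**Definition 2.1** Let $0<\eta\le1$. A matrix $A$ is *$\eta$-regular* if

(R1) its $m$ singular values lie in $[\nu\sqrt n,3\sqrt n]$;

(R2) $\|P\xi\|\ge\nu\sqrt n$ for all $\xi\in\{-1,1\}^n$;

(R3) every unit vector $h$ with $R(h)\le\eta^2\sqrt K/32$ satisfies $|\langle u,h\rangle-\beta|\le\eta$.

It is *regular* if it is $\eta_0$-regular with $\eta_0=\beta_0/64$.

**Lemma 2.2** *Let $m\ge(1-\eta^2/16)\delta$. There is $c=c(\theta,\eta)>0$ such that, with probability at least $1-c^{-1}\exp(-c\delta)$, every matrix $A'$ with $\|A'-A\|\le c\sqrt\delta$ is $\eta$-regular.*

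*Proof* We may assume that $\delta$ is large. Note that $\delta\le2m\le2n$. By Lemma 2.1(ii), (iii) and a union bound, the following holds outside an event of probability exponentially small in $n$. The singular values of $A$ lie in $[2\nu\sqrt n,2\sqrt n]$, and $\|P\xi\|\ge2\nu\sqrt n$ for all $\xi\in\{-1,1\}^n$.

If $\|A'-A\|\le\nu^2\sqrt n$, then $A'$ satisfies (R1). Let $A'^Tw$ be the projection of such a $\xi$ onto the range of $A'^T$. Then $\|w\|\le1/\nu$, so

$$\|\xi-A'^Tw\|\ge\|\xi-A^Tw\|-\nu\sqrt n\ge\nu\sqrt n.$$

This is (R2) for $A'$.

For (R3), let $\Gamma$ be the set of unit vectors with $f(h)\le\eta^2\sqrt K/16$ and $|\langle u,h\rangle-\beta|\ge\eta$. We may assume that it is nonempty. For $h\in\Gamma$, the last identity in (2.5) gives

$$\|h-\hat g/\sqrt\delta\|^2\ge\big(\langle u,h\rangle-\beta-\langle u,g\rangle/\sqrt\delta\big)^2\ge\eta^2/2-\langle u,g\rangle^2/\delta.$$

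Expanding the left side and using $\tau\sqrt K\le\sqrt\delta$, we obtain

$$\langle g,h\rangle\le\frac{\sqrt\delta}2\Big(1+\frac{\|\hat g\|^2}\delta-\frac{\eta^2}2+\frac{\langle u,g\rangle^2}\delta\Big)+\frac{\eta^2\sqrt\delta}{16}.$$

Thus $w(\Gamma)\le(1-3\eta^2/16)\sqrt\delta+1$. Apply Lemma 2.1(i) with $y=\eta^2\sqrt\delta/32$. For large $\delta$ it shows that, with the required probability, $\|Ah\|>\eta^2\sqrt\delta/16$ on $\Gamma$. If $\|A'-A\|\le\eta^2\sqrt\delta/32$, then $\|A'h\|>\eta^2\sqrt K/32$ on $\Gamma$, which proves (R3). $\square$

The next lemma is the rigidity property. Put $G=\beta_0\eta_0^2\sqrt K/64$.

**Lemma 2.3** *Let $A$ be regular and $\sigma\le G$. Then $\langle u,v\rangle\ge\beta_0/2$, and*

$$R(h)\le G\|h\|\quad\Longrightarrow\quad\langle h,v\rangle\ge\tfrac78\|h\|.$$

*Proof* The first claim follows from (R3), since $R(v)\le G$. Let $\|h\|=1$ and $R(h)\le G$. By (R3),

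$$\|h+v\|\ge\langle u,h+v\rangle\ge2(\beta-\eta_0)\ge\beta_0.$$

Hence $R\big((h+v)/\|h+v\|\big)\le2G/\beta_0=\eta_0^2\sqrt K/32$. Applying (R3) to this unit vector gives $\langle u,h+v\rangle\le(\beta+\eta_0)\|h+v\|$. Therefore

$$\frac{1+\langle h,v\rangle}2=\frac{\|h+v\|^2}4\ge\Big(\frac{\beta-\eta_0}{\beta+\eta_0}\Big)^2\ge1-\frac{4\eta_0}\beta\ge\frac{15}{16}.\qquad\square$$

To estimate $\sigma$ we introduce

$$W=\min\{\|h_{S^c}\|_1: Ah=0,\ \langle s,h\rangle=-1\}.$$

Almost surely this program is feasible and no nonzero vector of $\ker A$ is supported in $S$. A nonzero $h\in\ker A$ with $\langle u,h\rangle\le0$ then has $f(h)>0$. One with $\langle u,h\rangle>0$ has $f(h)\ge(W-1)\sqrt K\langle u,h\rangle$, with equality for some $h$. So $\sigma>0$ if and only if $W>1$, and in that case

$$(W-1)\sqrt K\,\langle u,v\rangle\le\sigma\le(W-1)\sqrt K. \tag{2.6}$$

**Lemma 2.4** (i) *For every real $a$,*

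$$\mathbb P(\sigma\le a\sqrt K)\le\exp\Big(-\tfrac12\big(\sqrt m-1-(1+\beta a)\sqrt\delta\big)_+^2\Big).$$

(ii) *If $0<a\le1$ and $m\le(1+\beta_0^2a/4)\delta$, then $\mathbb P(W>1+a)\le c^{-1}\exp(-ca^2\delta)$.*

*Proof* (i) By (2.5), the set of unit vectors with $f(h)\le a\sqrt K$ is empty or has width at most $(1+\beta a)\sqrt\delta$. Now use Lemma 2.1(i).

(ii) Let $D=\{h:\|h_{S^c}\|_1\le(1+a)\sqrt K\langle u,h\rangle\}$. Almost surely, $D\cap\ker A\ne\{0\}$ implies $W\le1+a$.

Put $X=\|\hat g_{S^c}\|_1$. This variable is independent of $g_S$, and (2.2) and (2.3) give $\mathbb EX=K\tau$ and $\mathbb EX^2\le K^2\tau^2+2K\tau$. The vector

$$h=g_S-\langle u,g\rangle u+\frac{X}{(1+a)\sqrt K}\,u+\hat g_{S^c}$$

belongs to $D$, so $\|P_Dg\|^2\ge2\langle g,h\rangle-\|h\|^2$. Taking expectations,

$$\begin{aligned}\mathbb E\|P_Dg\|^2&\ge K-1-\frac{\mathbb EX^2}{(1+a)^2K}+\mathbb E\|\hat g_{S^c}\|^2+2\tau\,\mathbb EX\\&\ge\delta-1-2\tau+K\tau^2\big(1-(1+a)^{-2}\big)\ \ge\ \big(1+\tfrac34\beta_0^2a\big)\delta-3\sqrt\delta.\end{aligned}$$

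If $\beta_0^2a\sqrt\delta\ge12$, this is at least $(1+\beta_0^2a/2)\delta$, and Lemma 2.1(iv) gives the claim. Otherwise the claim is trivial for small $c$. $\square$

## 3 Convergence rate of the modified relaxation CQ algorithm

We first describe the algorithm and a class of methods containing it, and then prove the bounds for the whole class. Put $F(x)=A^T(Ax-b)$ and $L=\|A\|^2$.

At the iterate $x^k$, choose $\xi^k\in\{-1,1\}^n$ with $\langle\xi^k,x^k\rangle=\|x^k\|_1$. This is the sign vector of $x^k$, with either sign allowed at a zero entry. The corresponding relaxation of the $\ell_1$ ball is

$$C_k=\{x:\langle\xi^k,x\rangle\le t\}.$$

### 3.1 The algorithm and admissible sequences

Let $\gamma>0$ and $l,\mu\in(0,1)$. The modified relaxation CQ algorithm [4, 6] for (1.1) is

$$\bar x^k=P_{C_k}(x^k-\alpha_kF(x^k)),\qquad x^{k+1}=P_{C_k}(x^k-\alpha_kF(\bar x^k)), \tag{3.1}$$

where $\alpha_k$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\alpha_k\|F(x^k)-F(\bar x^k)\|\le\mu\|x^k-\bar x^k\|$.

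**Definition 3.1** A sequence $\{x^k\}$ is *$\kappa$-admissible* if, for each $k$, we have $x^{k+1}=P_{C_k}(x^k-A^Tw^k)$ for some $w^k\in\mathbb R^m$, and

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\kappa\Big(\|x^{k+1}-x^k\|^2+\frac{\|Ax^k-b\|^2}L\Big) \tag{3.2}$$

for every $z\in C_k$ with $Az=b$.

The vectors $w^k$ may be computed in any way.

**Lemma 3.1** (i) *If $\gamma\ge1/L$, the sequence (3.1) is admissible with $\kappa=\mu l(1-\mu)/5$.*

(ii) *Let $0<a\le1$ and $x^{k+1}=P_{C_k}(x^k-\alpha_kF(x^k))$, where $\alpha_k\ge a/L$ and $\alpha_k\|F(x^k)\|^2\le(2-a)\|Ax^k-b\|^2$. Then the sequence is admissible with $\kappa=a^2/5$.*

Part (ii) covers Yang's stepsizes in $[a/L,(2-a)/L]$. It also covers the stepsizes of [5] when their parameter stays away from the ends of its range.

*Proof* Write $x=x^k$, $x^+=x^{k+1}$, $\alpha=\alpha_k$ and $\Delta=\|x-z\|^2-\|x^+-z\|^2$.

(i) As in [6], the projection inequality and $\langle F(\bar x),\bar x-z\rangle=\|A\bar x-b\|^2$ give

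$$\Delta\ge2\alpha\|A\bar x-b\|^2+\|x^+-\bar x\|^2+\|\bar x-x\|^2+2\langle\bar x-x+\alpha F(\bar x),x^+-\bar x\rangle.$$

Since $\langle\bar x-x+\alpha F(x),x^+-\bar x\rangle\ge0$, the last term is at least $-2\mu\|\bar x-x\|\,\|x^+-\bar x\|$. Hence

$$\Delta\ge2\alpha\|A\bar x-b\|^2+(1-\mu)\big(\|x^+-\bar x\|^2+\|\bar x-x\|^2\big).$$

Every trial step not exceeding $\mu/L$ is accepted, so $\alpha\ge\mu l/L$. It follows that $\|x^+-x\|^2\le2\Delta/(1-\mu)$ and

$$\frac{\|Ax-b\|^2}L\le\frac{2\|A\bar x-b\|^2}L+2\|\bar x-x\|^2\le\frac\Delta{\mu l}+\frac{2\Delta}{1-\mu}.$$

Adding the two bounds proves (3.2).

(ii) With $y=x-\alpha F(x)$ we have $\Delta\ge a\alpha\|Ax-b\|^2+\|x^+-y\|^2$ and $\|y-x\|^2\le2\alpha\|Ax-b\|^2$. Thus $\|x^+-x\|^2\le4\Delta/a$ and $\|Ax-b\|^2/L\le\Delta/a^2$. $\square$

For an admissible sequence we write

$$x^{k+1}=x^k-A^Tw^k-\lambda_k\xi^k\quad(\lambda_k\ge0),$$

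$$h^k=x^k-x^*,\qquad r_k=\|h^k\|,\qquad\Delta_k=r_k^2-r_{k+1}^2,\qquad\psi_k=\langle h^k,v\rangle.$$

By (3.2), $r_k$ is nonincreasing. Since $Av=0$,

$$\psi_{k+1}=\psi_k-\lambda_k\langle\xi^k,v\rangle,\qquad\langle\xi^k,v\rangle\le\sigma+\langle\xi^k_S-s,v\rangle. \tag{3.3}$$

If $i\in S$ and $\xi_i^k\ne s_i$, then $|h_i^k|\ge|x_i^*|$. In particular $\xi_S^k=s$ as soon as $r_k<x_{\min}$. Put $M=3/(\nu\sqrt\kappa)$.

**Lemma 3.2** *Let $A$ be regular, $\sigma>0$, and let $\{x^k\}$ be $\kappa$-admissible. Then*

$$\lambda_k\le M\sqrt{\Delta_k/n},\qquad\frac\nu3\,\sigma r_k\le R(h^k)\le M\sqrt{n\Delta_k}, \tag{3.4}$$

$$2\lambda_k\big(t-\langle\xi^k,x^*\rangle\big)\le\Delta_k. \tag{3.5}$$

*In particular, $r_k\le r_0\exp(-c\sigma^2k/n)$.*

*Proof* By (R2) and (3.2),

$$\nu\sqrt n\,\lambda_k\le\|P(x^{k+1}-x^k)\|\le\sqrt{\Delta_k/\kappa}.$$

Since $x^{k+1}\in C_k$,

$$f(h^k)\le\langle\xi^k,x^k\rangle-t\le\sqrt n\,\|x^{k+1}-x^k\|. \tag{3.6}$$

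Together with (3.2) and $L\le9n$, this gives the upper bound on $R(h^k)$. Next, $\sigma\le\sqrt n$ and (R1) give, for every $h$,

$$\sigma\|h\|\le f(Ph)+\sqrt n\,\|P^\perp h\|\le f(h)+2\sqrt n\,\|P^\perp h\|\le3R(h)/\nu.$$

This proves (3.4). It follows that $\Delta_k\gtrsim\sigma^2r_k^2/n$, which gives the last assertion.

For (3.5), apply (3.2) to $z=x^*+(t-\langle\xi^k,x^*\rangle)P\xi^k/\|P\xi^k\|^2$. This point lies in $C_k$, solves $Az=b$, and satisfies

$$\|x^k-z\|^2-\|x^{k+1}-z\|^2=\Delta_k-2\lambda_k\big(t-\langle\xi^k,x^*\rangle\big).\qquad\square$$

### 3.2 The lower bound

The following lemma shows that a cone around $v$ traps the iterates, and that they converge slowly inside it.

**Lemma 3.3** *Let $A$ be regular and $\{x^k\}$ be $\kappa$-admissible. Let $0<q\le1/4$ and $0<\sigma\le\sigma'\le qG/(2M^2)$. Suppose that numbers $\varphi_k$, $k\ge j$, satisfy*

$$\psi_k-r_k/2\le\varphi_k\le\psi_k,\qquad\varphi_{k+1}\ge\varphi_k-\sigma'\lambda_k,\qquad\varphi_j\ge qr_j>0.$$

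*Then for all $k\ge j$ we have $\psi_k\ge qr_k$ and*

$$r_k\ge\frac{q^3}2\min\{r_j,x_{\min}\}\exp\Big(-\frac{8M^2\sigma^2(k-j)}{q^2n}\Big). \tag{3.7}$$

*Proof* We first show by induction that $\varphi_k\ge qr_k>0$. Assume this for some $k$, and put

$$p_k=\frac{\sqrt{\Delta_k}}{r_k}\in[0,1],\qquad B'=\frac{M\sigma'}{q\sqrt n}\le\frac G{2M\sqrt n}\le\frac12.$$

By (3.4),

$$\varphi_{k+1}\ge\varphi_k-qB'p_kr_k\ge\varphi_k/2>0, \tag{3.8}$$

so $r_{k+1}\ge\varphi_{k+1}>0$. There are two cases.

If $R(h^k)\le Gr_k$, Lemma 2.3 gives $\varphi_k\ge3r_k/8$. Then (3.8) yields $\varphi_{k+1}\ge r_k/4\ge qr_{k+1}$.

If $R(h^k)>Gr_k$, then (3.4) gives $p_k>G/(M\sqrt n)\ge2B'$. Now (3.8) yields

$$\varphi_{k+1}\ge qr_k(1-p_k^2/2)\ge qr_k\sqrt{1-p_k^2}=qr_{k+1}.$$

This completes the induction, and $\psi_k\ge qr_k$ follows.

Let $i\ge j$ be the first index with $r_i<x_{\min}$; it exists by Lemma 3.2. For $k<i$, the bound (3.7) is trivial. We have $r_i\ge(q/2)\min\{r_j,x_{\min}\}$, because either $i=j$ or $r_i\ge\varphi_i\ge\varphi_{i-1}/2\ge qx_{\min}/2$.

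Put $B=M\sigma/(q\sqrt n)\le1/2$. For $k\ge i$ we have $\xi_S^k=s$, so (3.3) and (3.4) give

$$\psi_{k+1}\ge\psi_k-\sigma\lambda_k\ge(1-Bp_k)\psi_k.$$

Using $\ln(1-y)\ge-2y$ on $[0,1/2]$ and $\ln(r_k/r_{k+1})\ge p_k^2/2$, we obtain

$$\ln\frac{\psi_{k+1}^2}{r_{k+1}}-\ln\frac{\psi_k^2}{r_k}\ge-4Bp_k+\frac{p_k^2}2\ge-8B^2.$$

Hence $r_k\ge\psi_k^2/r_k\ge q^2r_i\exp(-8B^2(k-i))$, which proves (3.7). $\square$

We can now state the main result. Let $\varrho(c)$ be the Euclidean norm of the $\lceil cK\rceil$ nonzero entries of $x^*$ of smallest modulus. Note that $\varrho(c)\ge x_{\min}$.

**Theorem 3.1** *There is $c=c(\theta,\kappa)>0$ with the following property. Let $m\le\theta n$ and $\delta<m\le(1+c)\delta$, and let $\Lambda$ be given by (1.2). On an event of probability at least $1-c^{-1}\exp(-c(m-\delta)^2/\delta)$, the vector $x^*$ is the only solution of (1.1), and every $\kappa$-admissible sequence satisfies*

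$$\|x^k-x^*\|\le r_0\exp(-ck/\Lambda)\qquad(k\ge0), \tag{3.9}$$

*where $r_0=\|x^0-x^*\|$. On the same event, every $\kappa$-admissible sequence satisfies*

$$\|x^k-x^*\|\ge c\min\{r_0,x_{\min}\}\exp\big(-k/(c\Lambda)\big)\qquad(k\ge0) \tag{3.10}$$

*in each of the following cases.*

(a) *$0<r_0<\varrho(c)$ and $\|(x^0-x^*)/r_0-u\|\le\beta_0/4$.*

(b) *$x^0=0$, the nonzero entries of $x^*$ have equal modulus, and $K\le cn$.*

(c) *$m\le n/4$, $K\ge\rho n$, $0<r_0<x_{\min}$, and $(x^0-x^*)/r_0$ lies outside an exceptional subset of the unit sphere. This subset depends on $A$ and $s$ and has normalized measure at most $1/(cn)$. In this case $c$ also depends on $\rho>0$.*

*Proof* Put $\omega=(m-\delta)/\delta\le c$, so that $\sqrt m-\sqrt\delta\ge\omega\sqrt\delta/3$. Apply Lemma 2.4(i) with $a=\omega/6$ and Lemma 2.4(ii) with $a=4\omega/\beta_0^2$. In view of (2.6), with the stated probability,

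$$\omega\sqrt K/6<\sigma\le4\omega\sqrt K/\beta_0^2. \tag{3.11}$$

Thus $n/\sigma^2\asymp\Lambda$, and $\sigma/\sqrt K$ is as small as we wish when $c$ is small. By Lemma 2.2 we may also assume that $A$ is regular and $\eta_1$-regular, where the constant $\eta_1\le1/8$ satisfies $4\sqrt{\eta_1K}\le G/(16M^2)$.

Lemma 3.2 now gives (3.9). For (3.10) we verify the hypotheses of Lemma 3.3.

*Case* (a). Since $r_k<\varrho(c)$, fewer than $cK$ entries of $\xi^k_S$ differ from those of $s$. By (3.3), the numbers $\varphi_k=\psi_k$ satisfy the required recursion with $\sigma'=\sigma+2\sqrt{cK}$. By Lemma 2.3,

$$\psi_0/r_0\ge\langle u,v\rangle-\beta_0/4\ge\beta_0/4.$$

For small $c$, Lemma 3.3 applies with $j=0$ and $q=\beta_0/4$.

*Case* (b). For small $c$ we have $\beta\ge1-\eta_1$ and $\sigma\le\eta_1^2\sqrt K/32$. So (R3) gives $\langle u,v\rangle\ge1-2\eta_1$, that is, $\|v-u\|\le2\sqrt{\eta_1}$. Since $x^*=-r_0u$, inequality (3.5) shows that

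$$\lambda_k\langle\xi_S^k-s,u\rangle=\frac{\lambda_k(t-\langle\xi^k,x^*\rangle)}{r_0}\le\frac{\Delta_k}{2r_0}.$$

Put $\sigma'=\sigma+4\sqrt{\eta_1K}$. Since $\|\xi_S^k-s\|\le2\sqrt K$, (3.3) yields

$$\psi_{k+1}\ge\psi_k-\sigma'\lambda_k-\Delta_k/(2r_0).$$

Hence the numbers $\varphi_k=\psi_k-r_k^2/(2r_0)$ satisfy $\varphi_{k+1}\ge\varphi_k-\sigma'\lambda_k$ and $\psi_k-r_k/2\le\varphi_k\le\psi_k$. Also $\varphi_0=(\langle u,v\rangle-1/2)r_0\ge r_0/4$. Lemma 3.3 applies with $j=0$ and $q=1/4$.

*Case* (c). Fix $A$ and let $h^0=r_0g/\|g\|$. Almost surely $\xi=\xi^0$ equals $s$ on $S$ and $\operatorname{sign}(g)$ elsewhere. We show that the first step enters the trapping cone.

Put $y=h^0-A^Tw^0$. Then $n\lambda_0=\langle\xi,y\rangle_+$ and $\|y\|^2=r_1^2+n\lambda_0^2\le r_0^2+n\lambda_0^2$. Since $Py=Ph^0$, it follows that $\|P^\perp y\|\le\|P^\perp h^0\|+\sqrt n\,\lambda_0$. Inserting this into $n\lambda_0\ge\langle\xi,Ph^0\rangle-\|P^\perp\xi\|\,\|P^\perp y\|$ gives

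$$2n\lambda_0\ge\frac{r_0}{\|g\|}\Big(\langle\xi,Pg\rangle-\|P^\perp\xi\|\,\|P^\perp g\|\Big). \tag{3.12}$$

As $K\le m\le n/4$, we have

$$\mathbb E\langle\xi,Pg\rangle=\sqrt{2/\pi}\sum_{i\notin S}P_{ii}\ge\sqrt{2/\pi}\,(n-m-K)>0.398\,n,$$

$$\mathbb E\|P^\perp\xi\|^2\le K+m\le n/2,\qquad\mathbb E\|P^\perp g\|^2\le n/4.$$

These three variables have variance $O(n)$. Indeed, they are quadratic forms with matrices of norm at most 1 in the independent pairs $(\xi_i,g_i)$, whose fourth moments are bounded. Furthermore, $\langle\xi,v\rangle$ has variance at most 1 and mean $\langle s,v\rangle\le-\beta_0\sqrt K/2$, and $\mathbb E\psi_0^2=r_0^2/n$.

Let $q=\beta_0\sqrt\rho/1600$. By Chebyshev's inequality, the following bounds hold outside an event of probability at most $1/(cn)$:

$$\langle\xi,Pg\rangle\ge0.39n,\qquad\|P^\perp\xi\|\,\|P^\perp g\|\le0.37n,\qquad\|g\|\le2\sqrt n,$$

$$\langle\xi,v\rangle\le-\beta_0\sqrt{\rho n}/4,\qquad\psi_0\ge-qr_0.$$

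Then (3.12) gives $\lambda_0\ge r_0/(200\sqrt n)$, and (3.3) gives $\psi_1\ge qr_0$. In particular $\psi_1\ge qr_1$ and $r_1\ge qr_0$. For small $c$, Lemma 3.3 applies with $j=1$, $\varphi_k=\psi_k$ and $\sigma'=\sigma$. $\square$

**Remark 3.1** (1) For algorithm (3.1), the constants depend on $\theta$, $l$ and $\mu$, but not on $\gamma\ge1/L$. However long the accepted steps are, the asymptotic cost of a digit has the same order as for Yang's method.

(2) We do not prove (3.10) for $x^0=0$ and arbitrary signal amplitudes. Inertial methods, exact projections onto the $\ell_1$ ball, and parameter choices for which $\kappa\to0$ are not covered.

### 3.3 The critical window

When $m-\delta$ decreases to the order $\sqrt\delta$, the quantity $\Lambda$ reaches the order $n\delta/K$. From there on, the iteration count is no longer concentrated.

Let $U$ be the event that $x^*$ is the only solution of (1.1) and $\|A\|\ge1$. On $U$, let $\{x^k\}$ be a $\kappa$-admissible sequence that depends measurably on $A$ and starts at $x^0=x^*+x_{\min}u/2$. An example is (3.1) with $\gamma=1$. Let $N$ be the first $k$ with $r_k\le\epsilon r_0$.

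**Theorem 3.2** *For every $H_0>0$ there is $c=c(\theta,\kappa,H_0)>0$ with the following property. Let $m\le\theta n$, $|m-\delta|\le H_0\sqrt\delta$, $\delta\ge1/c$ and $0<\epsilon\le c$. Then, for all $T\ge1$,*

$$\frac c{\sqrt T}\le\mathbb P\Big(U\text{ and }N>T\,\frac{n\delta}K\ln\frac1\epsilon\Big)\le\frac1{c\sqrt T}+\frac{\exp(-c\delta)}c.$$

*In particular, $\mathbb E(\sqrt N\mid U)=\infty$.*

*Proof* In this proof constants may depend on $H_0$, and $\delta$ is large. Let $A$ be regular and $\sigma>0$. Lemma 3.2 gives the first bound below. For small $\epsilon$, Lemma 3.3 with $\varphi_k=\psi_k$, $\sigma'=\sigma$ and $q=\beta_0/4$ gives the second:

$$N\lesssim\frac n{\sigma^2}\ln\frac1\epsilon,\qquad\qquad N\gtrsim\frac n{\sigma^2}\ln\frac1\epsilon\quad\text{if }\sigma\le\frac{\beta_0G}{8M^2}. \tag{3.13}$$

We next isolate one scalar variable in $A$. Let $E$ be the orthogonal complement in $\mathbb R^m$ of $\{Ah: h=h_S,\ \langle u,h\rangle=0\}$. Almost surely its dimension is $d=m-K+1$. We have $d\asymp\delta$, because $\delta-K\ge\beta_0^2\delta$.

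Write $P_EAu=\chi e$ with $\chi>0$ and $\|e\|=1$, and put $A_0=A-\chi eu^T$. The vector $Au$ is independent of the restriction of $A$ to $u^\perp$. Hence $\chi$ has the chi distribution with $d$ degrees of freedom and is independent of $(A_0,e)$. Projecting the constraint $Ah=0$ onto $E$ shows that

$$W=\frac\chi{\chi_0},\qquad\text{where}\quad\frac1{\chi_0}=\min\big\{\|h_{S^c}\|_1: P_EA_0h_{S^c}=-e/\sqrt K\big\}. \tag{3.14}$$

The number $\chi_0$ depends only on $(A_0,e)$. The density of $\chi$ is bounded by an absolute constant. By Stirling's formula, for each fixed $H$ and all large $d$, it is bounded below by a positive constant on $[\sqrt d-H,\sqrt d+H]$.

*Upper bound.* Outside an event of probability $c^{-1}\exp(-c\delta)$, the matrix $A$ is regular and $\chi\le2\sqrt d$. By (3.13), the event in the theorem then forces $0<\sigma\lesssim\sqrt{K/(\delta T)}$. Lemma 2.3 and (2.6) give $0<W-1\lesssim1/\sqrt{\delta T}$. By (3.14), $0<\chi-\chi_0\lesssim1/\sqrt T$. Conditionally on $(A_0,e)$, this has probability $\lesssim1/\sqrt T$.

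*Lower bound.* Let $a=H_1/\sqrt\delta$, where $H_1$ is a large constant. Lemma 2.4(ii) gives $\mathbb P(W>1+a)\le0.1$.

Suppose that $A$ is regular and $W<1-a$. The normalized minimizer $h$ defining $W$ has $R(h)=0$, so $\langle u,h\rangle\ge\beta_0/2$ by (R3). Hence $\sigma\le-a\beta_0\sqrt K/2$. By Lemma 2.4(i), this has probability at most $0.1$ for large $H_1$.

Finally, $\mathbb E(\chi-\sqrt d)^2\le2$, so $\mathbb P(|\chi-\sqrt d|>5)\le0.1$. Together with Lemma 2.2, these estimates show that with probability at least $1/2$ we have $|W-1|\le a$ and $|\chi-\sqrt d|\le5$, and all matrices within distance $c\sqrt\delta$ of $A$ are regular. By (3.14), for a suitable constant $H$, this implies

$$|\chi_0-\sqrt d|\le H,\qquad A_0+y\,eu^T\text{ is regular for all }y\in[\chi_0,\chi_0+1]. \tag{3.15}$$

The event (3.15) depends only on $(A_0,e)$ and has probability at least $1/2$. Condition on it, and fix a small constant $a_1\in(0,1]$. With conditional probability $\gtrsim a_1/\sqrt T$ we have $\chi_0<\chi<\chi_0+a_1/\sqrt T$. In that case $A$ is regular, and (2.6) and (3.14) give

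$$0<\sigma\lesssim a_1\sqrt{K/(\delta T)}.$$

So $U$ occurs, and for small $a_1$ the second bound in (3.13) gives $N>T(n\delta/K)\ln(1/\epsilon)$.

The lower bound shows that $\mathbb P(\sqrt N>y\mid U)$ is at least a positive multiple of $1/y$ for all large $y$. This function is not integrable, which proves the last assertion. $\square$

## 4 Applications and numerical comparison

The experiments in [6] stop at the first $k$ with

$$\|x^{k+1}-x^k\|\le\epsilon. \tag{4.1}$$

Near the threshold, the error at that moment can be much larger than $\epsilon$. The next result gives its order.

**Corollary 4.1** *Under the assumptions of Theorem 3.1 and on its event, let a $\kappa$-admissible sequence be stopped by (4.1). Then $\|x^{k+1}-x^*\|\lesssim\epsilon\sqrt\Lambda$. If $x^0$ is as in case* (a) *and $\epsilon\sqrt\Lambda\le r_0<x_{\min}$, then*

$$\|x^{k+1}-x^*\|\asymp\epsilon\sqrt\Lambda.$$

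*Proof* Put $y=\|P^\perp h^k\|$. Let $z=x^k-P^\perp h^k-aP\xi^k$, with the least $a\ge0$ for which $z\in C_k$. Then $Az=b$. By (3.6) and (R2), $\|x^k-z\|\le y+(\epsilon+y)/\nu$. Now (R1) and (3.2) give

$$\kappa\nu^2y^2/9\le\|x^k-z\|^2-\|x^{k+1}-z\|^2\le2\epsilon\|x^k-z\|,$$

so $y\lesssim\epsilon$. With (3.6) this yields $R(h^k)\lesssim\sqrt n\,\epsilon$. By (3.4) and (3.11), $r_{k+1}\le r_k\lesssim\epsilon\sqrt\Lambda$.

For the lower bound, let $\ell=\lceil n/\sigma^2\rceil\asymp\Lambda$. We have $\psi_j\ge\beta_0r_j/4$ for every $j$, so Lemma 3.3 can be restarted at any index. It gives $r_{j+\ell+1}\gtrsim r_j$.

If $k<\ell$, then $r_{k+1}\gtrsim r_0\ge\epsilon\sqrt\Lambda$. Otherwise each of the $\ell$ steps preceding step $k$ is longer than $\epsilon$, and (3.2) gives $\kappa\ell\epsilon^2\le r_{k-\ell}^2\lesssim r_{k+1}^2$. $\square$

### 4.1 Numerical results

We ran no new experiments. Tables 1 and 2 of [6] report iteration counts for $\epsilon=10^{-6}$ and $\epsilon=10^{-8}$, and the errors in the two runs differ by a factor close to 100. The difference of the counts divided by $\ln100$ therefore estimates the number $I$ of iterations per unit decrease of $\ln r_k$. The table below compares $I$ with $\Lambda$. Its last two columns use the errors $\mathit{Err}$ reported for $\epsilon=10^{-8}$.

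**Table 1** The data of [6] compared with (1.2); values are rounded

| $m$ | $n$ | $K$ | $\delta$ | $\Lambda$ | $I$, relaxed | $I$, modified | $\mathit{Err}/(\epsilon\sqrt I)$, relaxed | $\mathit{Err}/(\epsilon\sqrt I)$, modified |
|---|---|---|---|---|---|---|---|---|
| 120 | 512 | 10 | 52.4 | 160 | 152 | 97 | 0.30 | 1.4 |
| 120 | 512 | 20 | 87.5 | 350 | 593 | 465 | 0.32 | 1.6 |
| 120 | 512 | 30 | 116.8 | 24,000 | 16,900 | 17,100 | 0.38 | 1.9 |
| 240 | 1024 | 40 | 174.9 | 350 | 602 | 494 | 0.32 | 1.6 |
| 240 | 1024 | 50 | 205.3 | 980 | 1,380 | 1,180 | 0.34 | 1.7 |
| 240 | 1024 | 60 | 233.5 | 24,000 | 27,200 | 25,700 | 0.35 | 1.9 |

Over two orders of magnitude, $I$ stays within a factor two of $\Lambda$ for both methods. The normalized errors are nearly constant for each method, in line with Corollary 4.1.

This comparison is only illustrative. Our constants are not optimized, the rows with small $K$ are far from the threshold, and [6] does not report $x^0$ or $t$. The rows $K=30$ and $K=60$ have $m-\delta<\sqrt\delta$. For these, Theorem 3.2 suggests large variation from one matrix to another, so the close agreement with $\Lambda$ is partly accidental.

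## 5 Conclusions

For noiseless Gaussian sparse recovery slightly above the Donoho–Tanner threshold, we determined the convergence rate of the modified relaxation CQ algorithm with $\pm1$ subgradients, up to constant factors and for the starting points of Theorem 3.1. A digit costs of order $(n/K)\,m^2/(m-\delta)^2$ iterations, and no stepsize rule that keeps the sufficient decrease inequality with a fixed constant improves this order. In the critical window, the expected number of iterations from the starting point of Theorem 3.2 is infinite. Two questions remain open: whether the lower bound holds from $x^0=0$ for arbitrary signal amplitudes, and whether the cost of a digit divided by $\Lambda$ has a limit.

## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
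3. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
4. Qu, B., Xiu, N.: A note on the CQ algorithm for the split feasibility problem. Inverse Probl. **21**, 1655–1665 (2005)
5. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
6. Gibali, A., Liu, L.W., Tang, Y.C.: Note on the modified relaxation CQ algorithm for the split feasibility problem. Optim. Lett. **12**, 817–830 (2018)
7. Donoho, D.L., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Am. Math. Soc. **22**, 1–53 (2009)
8. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**, 224–294 (2014)
9. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
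10. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. Optimization **69**, 605–636 (2020)
11. Roulet, V., Boumal, N., d'Aspremont, A.: Computational complexity versus statistical performance on sparse recovery problems. Inf. Inference **9**, 1–32 (2020)
12. Ding, L., Wang, A.L.: Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873 (2023)
13. Oymak, S., Recht, B., Soltanolkotabi, M.: Sharp time–data tradeoffs for linear inverse problems. IEEE Trans. Inf. Theory **64**, 4129–4158 (2018)
14. Amelunxen, D., Lotz, M.: Average-case complexity without the black swans. J. Complex. **41**, 82–101 (2017)
15. Stojnic, M.: Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666 (2009)
16. Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S.: The convex geometry of linear inverse problems. Found. Comput. Math. **12**, 805–849 (2012)
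17. Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. Proc. Mach. Learn. Res. **40**, 1683–1709 (2015)
18. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, vol. 12, pp. 615–622 (1962)
19. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, vol. 1317, pp. 84–106. Springer, Berlin (1988)
20. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366. North-Holland, Amsterdam (2001)
21. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms **22**, 60–65 (2003)
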